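# CERTIFYING SELECTIVE INHERITANCE WHEN CELL FREQUENCIES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrator can save labels by inheriting an earlier model's probabilities and repairing only the cells where they are wrong. With $k$ wrong cells among $K$, $n$ labels, and a known covariate law, certifying the result costs $(k+\sqrt K)/n$ up to logarithms. We show that this additive rate fails when the covariate law is unknown. We study bounds on target excess Brier risk that hold at a fixed confidence level whether or not the inherited probabilities are correct, assuming a density ratio at most $W$ and $n\ge WK$. We determine their minimax expected size up to constants, for every $k$ and every amount of unlabeled data, when the importance weights are either exact or unknown with $W\ge2$. With arbitrarily located errors and no unlabeled data, the size is $W\sqrt{K(k+\sqrt K)}/n$, up to a logarithmic factor that we also identify. This is the geometric mean of the additive rate and the rate of refitting every cell. When the weights are unknown, enough unlabeled source inputs restore the additive rate, but revealing the entire target input law does not improve the worst-case rate.

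## 1 INTRODUCTION

A model that has been fine-tuned usually has a predecessor, whose confidence may still be accurate on most inputs. Anonymous (2026) proposes A-PAIR, which turns this confidence into an *anchor*, keeps it where an audit permits, and repairs it elsewhere. Theorems 5.1 and E.11 of that paper quantify the saving. Suppose the anchor is correct outside at most $k$ of $K$ cells. Then $n$ labels give excess Brier risk $O((k+\ell\sqrt K)/n)$, where $\ell$ is logarithmic in the number of candidate repair regions, in $n$, and in the inverse failure probability. Refitting every cell costs $K/n$. The proof also supplies an observable *certificate*, an upper bound on the risk that remains valid when the anchor is wrong everywhere.

That analysis assumes a known, uniform covariate law. Cells formed from model scores, however, can have very unequal and unknown frequencies. For example, take $10^6$ cells. In one population, $10^4$ cells are wrong and each receives one label on average. In another, every cell is wrong and each receives $0.1$ labels on average. The wrong cells produce the same expected number of label pairs in both populations, yet their total mass is ten times larger in the second. An auditor who cannot tell these situations apart must report the larger risk.

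We prove that a confusion of this kind defeats every audit, and we measure its cost. Throughout, the confidence level is fixed, the density ratio is at most $W$, and $n\ge WK$.

- **A sharp rate for certified inheritance.** We find the minimax certificate size, including its logarithmic factors, when any $k$ cells may be wrong. It contains a new term that couples repair and audit (Sec. 5.1).
- **An optimal audit.** A single procedure attains this rate for all $k$. Its main ingredient is an oscillating function of the cell counts (Sec. 4).
- **The value of unlabeled inputs.** With exact weights, a target input is worth $W$ unlabeled source inputs. With unknown weights and $W\ge2$, target inputs do not change the worst-case rate (Secs. 5.1 and 6).
- **The value of prespecified repair regions.** We obtain the sharp rate for every family of at most $\exp(K^{1/4})$ regions. For larger families, of at most $e^k$ regions, we find the worst-case rate within a factor $\log^4K$ (Sec. 5.2).

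Earlier work is discussed in App. A, and Apps. B and C prove the upper and lower bounds.

## 2 WHY LABEL PAIRS ARE NOT ENOUGH

Let $\eta_j=\mathbb P(Y=1\mid X=j)$, let $a_j$ be the anchor, and put $\Delta_j=\eta_j-a_j$. We call cell $j$ *wrong* if $\Delta_j\ne0$, and *right* otherwise. Quadratic audits detect wrong cells through the agreement of labels within a cell.

**Proposition 2.1 (Pair agreement does not determine risk).** *Suppose cell $j$ receives $\mathrm{Poi}(\lambda_j)$ labels. Let $C$ be the sum of $(Y-a_j)(Y'-a_j)$ over all cells $j$ and ordered pairs of distinct observations in that cell. Then $\sum_j\lambda_j\Delta_j^2\le\sqrt{K\,\mathbb EC}$. For $1\le k\le K$, the value $\mathbb EC=k/16$ is compatible both with $k$ wrong cells and $\sum_j\lambda_j\Delta_j^2=k/16$, and with $\sum_j\lambda_j\Delta_j^2=\sqrt{kK}/16$.*

*Proof.* We have $\mathbb EC=\sum_j\lambda_j^2\Delta_j^2$, so the inequality is Cauchy–Schwarz. For the examples, take $|\Delta_j|=1/4$ either on $k$ cells with $\lambda_j=1$ or on all cells with $\lambda_j=\sqrt{k/K}$. □

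**Interpretation.** Known frequencies would let the auditor give rare cells more weight. Without them, a few frequent errors can pass for many rare ones. The proposition concerns one statistic only. Triples and larger groups of labels carry further information, and Sec. 5.1 shows that they save exactly a logarithmic factor in the term $\sqrt{kK}$.

## 3 CERTIFICATES AND ACCESS TO WEIGHTS

Fix $K\ge3$, an anchor $a\in[1/4,3/4]^K$, a known $W\ge1$, and $\delta\in(0,1/16]$. The source and target input laws $p$ and $t$ on $[K]$ are unknown and satisfy $t_j\le Wp_j$. They share the label probabilities $\eta\in[0,1]^K$. The target excess Brier risk of $q\in[0,1]^K$ is
$$\mathcal E(q)=\sum_jt_j(q_j-\eta_j)^2 .$$
We observe $n$ labeled source examples, $u\ge0$ unlabeled source inputs, and $m\ge0$ unlabeled target inputs, all independent.

**Access models.** Each model has an effective ratio $\gamma$ of inputs to labels.

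- **(U) Unknown weights.** Here $W\ge2$ and $\gamma=1+u/n$.
- **(E) Exact weights.** We are given $w\in[0,W]^K$ with $t_j=w_jp_j$, and $\gamma=1+(u+Wm)/n$. The case $W=1$ is the problem without shift.

**Certificates.** A possibly randomized procedure returns a predictor $\hat q$ and a number $\hat U\ge0$. It is *valid* if $\mathbb P\{\mathcal E(\hat q)\le\hat U\}\ge1-\delta$ for every admissible $(p,t,\eta)$. For a nonempty family $\mathcal D$ of repair regions, let $\mathcal F(\mathcal D)$ contain those $\eta$ that equal $a$ outside some $D\in\mathcal D$. Define
$$\mathfrak R(\mathcal D)=\inf_{\text{valid procedures}}\ \sup_{p,\,t,\ \eta\in\mathcal F(\mathcal D)}\mathbb E\hat U .$$
Thus the certificate must always be valid, but it need only be small when inheritance is appropriate. We write $\mathcal D_k$ for the family of all sets of at most $k$ cells. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\delta$.

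## 4 METHOD

**Overview.** The procedure repairs the anchor on one batch of data and audits it on two more. One audit controls frequent cells and another controls rare cells. Both use every cell, so the cells never have to be classified.

The inputs are a family $\mathcal D$ and costs $\omega(D)\ge0$ with $\sum_De^{-\omega(D)}\le1$. For a prespecified family we take $\omega\equiv\log|\mathcal D|$. To adapt to every $k$ we take
$$\mathcal D=\mathcal D_K,\qquad \omega(D)=\log\tbinom K{|D|}+|D|+1. \tag{4.1}$$
Put $\alpha=\delta/3$.

**Data protocol.** Discard the unlabeled source pool if $u<n$. Discard the target pool in model (U), or if $m<n/W$. Recompute $\gamma$, which falls by a factor of at most three.

Each of three batches takes an independent Poisson number of observations from every remaining pool, with mean one twelfth of the pool size. If a pool runs out, return $(a,1)$. In model (E), retain a source observation in cell $j$ with probability $w_j/W$.

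Ignoring exhaustion, each batch has independent cell counts $\mathrm{Poi}(\Lambda_j)$, and each point is labeled independently with probability $1/\gamma$. Here $\Lambda_j=\gamma\lambda_j$, with $\lambda_j=np_j/12$ in (U) and $\lambda_j=nt_j/(12W)$ in (E). In both models,
$$\mathcal E(q)\le\frac{12W}{n}\sum_j\lambda_j(q_j-\eta_j)^2. \tag{4.2}$$

**Step 1: Repair the anchor.** In the first batch, let $M_j$ be the number of labels in cell $j$ and $\bar Y_j$ their mean, with $\bar Y_j=a_j$ if $M_j=0$. Set $Z_j=M_j(\bar Y_j-a_j)^2$ and $\operatorname{pen}(D)=40(|D|+\omega(D))$. Choose
$$\hat D\in\arg\max_{D\in\mathcal D}\Big\{\sum_{j\in D}Z_j-\operatorname{pen}(D)\Big\}.$$
Let $\hat q_j=\bar Y_j$ on $\hat D$ and $\hat q_j=a_j$ elsewhere.

**Step 2: Audit frequent cells.** In the second batch, let $N_j$ count all points in cell $j$, labeled or not. Let $S_j(q)$ be the sum of $Y-q_j$ over its labeled points. Primes denote the same quantities in the third batch, and a cell statistic is zero when its count is zero. Define
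$$B_j=\sqrt{\gamma/N_j}\,S_j(\hat q),\qquad H=\sum_jB_jB_j',\qquad \bar h=2[H]_++4\sqrt{K/\alpha}+4/\alpha .$$

**Step 3: Audit rare cells.** For integers $1\le s\le\lceil\log(eK)\rceil$, define
$$c_s(N)=1-\frac{(-s)^NN!}{(2N+1)!},\qquad A_{j,s}=\frac{\gamma\,c_s(N_j)S_j(a)}{N_j},\qquad T_s=\sum_jA_{j,s}A'_{j,s}.$$
The coefficients are chosen so that, for $N\sim\mathrm{Poi}(\Lambda)$,
$$\mathbb Ec_s(N)=\Phi_s(\Lambda):=1-e^{-\Lambda}\,\frac{\sin\sqrt{s\Lambda}}{\sqrt{s\Lambda}} . \tag{4.3}$$
This function has order $\min\{1,s\Lambda\}$. It amplifies a rare error by $s$, while a frequent error contributes at most a constant. Set
$$\bar\theta_s=[T_s]_++2\gamma e^{3s}\sqrt{K/\alpha},\qquad \hat V_1=\min_s\frac1\gamma\Big(\frac7s\sqrt{K\bar\theta_s}+49\bar\theta_s\Big).$$

**Step 4: Use the family and combine.** For $D\in\mathcal D$, let $y_D=\omega(D)+\log(1/\alpha)$ and
$$\bar\theta(D)=\Big[\sum_{j\notin D}A_{j,1}A'_{j,1}\Big]_++2e^3\gamma\sqrt{K/\alpha}+21\gamma\sqrt{|D|y_D}+10\gamma^2y_D .$$
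Put $\hat V_2=\min_D\{|D|+7\gamma^{-1}\sqrt{K\bar\theta(D)}\}$, and return $\hat q$ with
$$\hat U=\min\Big\{1,\ \frac{12W}n\big(2\bar h+|\hat D|+\min\{\hat V_1,\hat V_2\}\big)\Big\}.$$
Under (4.1), $\hat V_2$ may be omitted, and Step 1 reduces to sorting the $Z_j$.

## 5 THEORETICAL RESULTS

We first allow the wrong cells to lie anywhere (Sec. 5.1), and then restrict them to a prespecified family (Sec. 5.2).

### 5.1 How small can a valid certificate be?

**Theorem 5.1 (Minimax certificate size).** *In either model of Sec. 3, suppose $n\ge WK$. For every $1\le k\le K$,*
$$\mathfrak R(\mathcal D_k)\asymp\frac Wn\Bigg[\underbrace{k\log\frac{eK}k}_{\text{repair}}+\underbrace{\sqrt K}_{\text{audit}}+\underbrace{\frac{K^{3/4}}{\sqrt\gamma}}_{\text{unknown frequencies}}+\underbrace{\frac{\sqrt{kK}}{\gamma\log\big(e+k/(\gamma\sqrt K)\big)}}_{\text{interaction}}\Bigg].$$
*The procedure of Sec. 4, with the choice (4.1), attains the upper bound for all $k$ simultaneously. In model (U), the lower bound holds even if $t$ is revealed.*

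The main step in the lower bound constructs two random populations with the same distribution of cell frequencies and nearly the same distribution of data. One has at most $k$ wrong cells with high probability. In the other, a constant fraction of the cells are wrong and rarely observed.

**Interpretation.** At $\gamma=1$, the bracket equals $\sqrt{K(k+\sqrt K)}$ within a factor $\log K$. Full refitting corresponds to $k=K$ and has bracket of order $K$. Hence, in the exponent, exactly half of the advantage of inheritance survives when frequencies are unknown.

This loss belongs to certification. The risk of $\hat q$ itself is $O(Wk\log(eK/k)/n)$ for every $\gamma$ (Lem. B.1). The predictor can therefore be polynomially more accurate than any valid procedure can certify in the worst case.

### 5.2 When do prespecified repair regions help?

For $\ell\ge1$, define
$$\Psi=k+\sqrt K+\frac{K^{3/4}}{\sqrt\gamma},\qquad \Gamma=\min\Big\{\frac{\sqrt{kK}}\gamma,\ \frac{\sqrt K\,(k\ell)^{1/4}}{\sqrt\gamma}\Big\}.$$

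**Theorem 5.2 (Dependence on the candidate family).** *In either model, suppose $n\ge WK$, $1\le k\le K$, and $\ell\ge1$. Call $\mathcal D$ admissible if $\log|\mathcal D|\le\ell$ and all its members have at most $k$ cells.*

1. *Every admissible family satisfies $\mathfrak R(\mathcal D)\lesssim(W/n)(\Psi+\ell+\Gamma)$.*
2. *Every family with a member of size $k$ satisfies $\mathfrak R(\mathcal D)\gtrsim(W/n)\Psi$. If it is also admissible and $\ell\le K^{1/4}$, then $\mathfrak R(\mathcal D)\asymp(W/n)\Psi$.*
3. *If $\ell\le k$, some admissible family satisfies $\mathfrak R(\mathcal D)\gtrsim(W/n)\,\Gamma/\log^4K$.*

*In model (U), the lower bounds hold even if $t$ is revealed.*

**Interpretation & practical implication.** A short list of regions, such as nested thresholds on a score discrepancy, removes the interaction term. It does not remove $K^{3/4}/\sqrt\gamma$.

A known covariate law allows the auditor to simulate unlabeled inputs and reach $\gamma\ge\sqrt K$. Part 1 then gives $W(k+\sqrt K+\ell)/n$. Thus, at a fixed confidence level, the factor $\ell$ multiplying $\sqrt K$ in Anonymous (2026) can be made additive.

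## 6 ILLUSTRATION OF THE RATES

Table 1 evaluates the two theorems; we report no experiments.

**Table 1:** Order of $n\mathfrak R/W$ for $n\ge WK$. Full refitting has order $K$. A short list has at most $\exp(K^{1/4})$ regions, the largest of size $k$.

| Available information | $k=1$ | $k\asymp K^{2/3}$, short list | $k\asymp K^{2/3}$, any cells |
|---|---|---|---|
| (U), $u=0$, target law revealed | $K^{3/4}$ | $K^{3/4}$ | $K^{5/6}/\log K$ |
| (E), $u=0$, $m\le n/W$ | $K^{3/4}$ | $K^{3/4}$ | $K^{5/6}/\log K$ |
| (U), $u\ge n\sqrt K$ | $K^{1/2}$ | $K^{2/3}$ | $K^{2/3}\log K$ |
| (E), $m\ge n\sqrt K/W$ | $K^{1/2}$ | $K^{2/3}$ | $K^{2/3}\log K$ |

**How many unlabeled inputs are needed?** Ignore logarithms and allow any $k$ cells to be wrong. By Thm. 5.1, the additive rate returns when $\gamma$ reaches $\sqrt K$ for $k\le\sqrt K$. The threshold is $K^{3/2}/k^2$ for $\sqrt K\le k\le K^{2/3}$, and $\sqrt{K/k}$ for larger $k$.

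## 7 DISCUSSION

**What the audit needs to know.** An auditor needs to know how often a cell generates labels. Target frequencies and an upper bound on the density ratio do not determine this, since the source may oversample an unknown set of cells. Unlabeled source inputs supply the missing information directly. Target inputs supply it when the weights are exact.

**Scope and outlook.** Our lower bounds are worst-case over covariate laws and concern excess Brier risk on a finite partition. They do not apply to the weaker criterion in Lemma E.10 of Anonymous (2026), which is a maximum of unnormalized residual moments. We have not treated $n<WK$, vanishing $\delta$, approximate weights, or the value of target inputs under unknown weights with $1<W<2$. Thm. 5.2 leaves a logarithmic gap for large families, and our constants are not tuned for practice.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

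## A RELATED WORK

**Honest confidence sets.** A valid certificate is the squared radius of an honest confidence ball. The additive combination of an estimation term and a square-root testing term is classical (Li, 1989; Baraud, 2004; Robins & van der Vaart, 2006; Nickl & van de Geer, 2013). The first two terms of Thm. 5.1 are versions of these results, and Step 1 is penalized model selection in the sense of Birgé & Massart (2001).

Aronow & Lopatto (2026) show that an unknown design does not worsen the rates over Besov classes when its density is bounded above and below. Lee & Barber (2021) use repeated covariate values for distribution-free inference and bound their interval length for nearly uniform designs. We allow arbitrary cell frequencies, and the rate changes polynomially. You et al. (2026) study confidence balls with biased Gaussian auxiliary data. Liu et al. (2026) compare known and unknown weights for a different task, certifying selective risk together with coverage.

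**Distribution testing.** The exponent $3/4$ is known from closeness testing in Hellinger distance (Diakonikolas & Kane, 2016; Daskalakis et al., 2018). Our lower bound for that term adapts their idea of hiding rare elements among frequent ones. Step 2 is related to the normalized statistic of Chan et al. (2014).

The closest analogue of the interaction term is the square-root tradeoff for tolerant testing in total variation, which Canonne et al. (2022) determine up to a logarithm. Our favorable class instead restricts the number of wrong cells, which may carry any mass. To our knowledge, the interaction term, its sharp logarithm, and its dependence on unlabeled data and on the candidate family are new.

**Techniques.** Obtaining priors from polynomial duality goes back to Lepski et al. (1999). Our use of it for Poisson counts follows Wu & Yang (2019) and Canonne et al. (2022). Step 3 is a Poisson counterpart of the oscillating statistics that Cai & Jin (2010) and Carpentier & Verzelen (2019) use to count nonzero Gaussian means.

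## B VALIDITY AND SIZE OF THE CERTIFICATE

We analyze the procedure with inexhaustible pools. Returning $(a,1)$ upon exhaustion cannot harm validity. Every retained pool has size $r\ge n/W$, and $\mathbb P\{\mathrm{Poi}(r/4)>r\}\le e^{-r/2}$. Exhaustion therefore adds $O(W/n)$ to $\mathbb E\hat U$. Reducing $\gamma$ by a factor of three changes the claimed rates only by constants.

### B.1 The Repair Step

**Lemma B.1.** *If $\eta=a$ outside $D_*\in\mathcal D$, then*
$$\mathbb E\Big[\sum_j\lambda_j(\hat q_j-\eta_j)^2+|\hat D|\Big]\lesssim|D_*|+\omega(D_*)+1 .$$

*Proof.* Put $\xi_j=(M_j+\lambda_j)(\bar Y_j-\eta_j)^2$. Hoeffding's inequality gives $\mathbb P\{M_j(\bar Y_j-\eta_j)^2>y\}\le2e^{-2y}$. For $0<y\le\lambda_j$, it also gives
$$\mathbb P\{\lambda_j(\bar Y_j-\eta_j)^2>y\}\le2\,\mathbb Ee^{-2M_jy/\lambda_j}=2e^{-\lambda_j(1-e^{-2y/\lambda_j})}\le2e^{-y/2}.$$
For $y>\lambda_j$ this probability is zero. Hence $\mathbb P\{\xi_j>y\}\le4e^{-y/4}$, which implies $\mathbb E\xi_j\le16$ and $\mathbb Ee^{\xi_j/20}\le2$.

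Let $\zeta=\max_D[\sum_{j\in D}\xi_j-\operatorname{pen}(D)/2]_+$. Independence and a union bound give $\mathbb P\{\zeta>y\}\le e^{-y/20}$, so $\mathbb E\zeta\le20$. Outside $D_*$ we have $Z_j\le\xi_j$. Comparing $\hat D$ with $D_*$ therefore yields
$$\sum_{j\in D_*\setminus\hat D}Z_j+\tfrac12\operatorname{pen}(\hat D)\le\operatorname{pen}(D_*)+\zeta .$$
This controls $|\hat D|$. It also controls the loss on $\hat D$, which is at most $\operatorname{pen}(\hat D)/2+\zeta$.

On $D_*\setminus\hat D$, use $\lambda_j\Delta_j^2\le2\xi_j+4Z_j+2(\lambda_j-2M_j)_+$. The last positive part is at most $(\lambda_j-M_j)^2/\lambda_j$, whose mean is one; cells with $\lambda_j=0$ contribute nothing. The loss vanishes on all remaining cells. □

### B.2 The Two Audits

Call cell $j$ *frequent* if $\Lambda_j>1$ and *rare* otherwise. Given $N_j$, the sum $S_j(q)$ has $N_j$ independent terms. Each has mean $(\eta_j-q_j)/\gamma$ and second moment at most $1/\gamma$.

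**Lemma B.2 (Frequent cells).** *Conditionally on the first batch,*
$$\sum_{j\text{ frequent}}\lambda_j(\hat q_j-\eta_j)^2\le2\bar h$$
*with probability at least $1-\alpha$, and $\mathbb E\bar h\lesssim\sum_j\lambda_j(\hat q_j-\eta_j)^2+\sqrt K$.*

*Proof.* We have $\mathbb E[B_j\mid N_j]=(\eta_j-\hat q_j)\sqrt{N_j/\gamma}$ and $\operatorname{Var}(B_j\mid N_j)\le1$. For $\Lambda_j>0$,
$$\operatorname{Var}\sqrt{N_j}\le\mathbb E(\sqrt{N_j}-\sqrt{\Lambda_j})^2\le\mathbb E(N_j-\Lambda_j)^2/\Lambda_j=1,$$
so $\operatorname{Var}B_j\le2$. Jensen's and Hölder's inequalities give
$$\frac{\Lambda_j^2}{1+\Lambda_j}=\frac{(\mathbb EN_j)^3}{\mathbb EN_j^2}\le(\mathbb E\sqrt{N_j})^2\le\Lambda_j .$$
Thus $h:=\mathbb EH=\sum_j(\mathbb EB_j)^2$ is at most the full weighted loss and at least half its frequent part. Moreover, $\operatorname{Var}H\le4(K+h)$.

By Chebyshev's inequality, with probability at least $1-\alpha$,
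$$h\le H+2\sqrt{(K+h)/\alpha}\le H+2\sqrt{K/\alpha}+h/2+2/\alpha .$$
This gives $h\le\bar h$. Finally, $\mathbb E[H]_+\le h+2\sqrt{K+h}$. □

**Lemma B.3 (Rare cells).** *With probability at least $1-2\alpha$,*
$$\sum_{j\text{ rare}}\lambda_j\Delta_j^2\le\min\{\hat V_1,\hat V_2\}.$$
*If at most $k$ cells are wrong, then, with $z=k/(\gamma\sqrt K)$,*
$$\mathbb E\hat V_1\lesssim\Psi+\frac{\sqrt{kK}}{\gamma\log(e+z)}. \tag{B.1}$$
*If $\eta\in\mathcal F(\mathcal D)$, $\mathcal D$ is admissible, and $\omega\equiv\log|\mathcal D|$, then*
$$\mathbb E\hat V_2\lesssim\Psi+\sqrt{K/\gamma}\,(k\ell)^{1/4}+\sqrt{K\ell}. \tag{B.2}$$

*Proof.* **The kernel.** Identity (4.3) follows from the sine series. We have $\sin y/y\le1-y^2/7$ on $(0,1]$ and $\sin y/y\le6/7$ on $[1,\infty)$. Therefore
$$\tfrac17\min\{1,s\Lambda\}\le\Phi_s(\Lambda)\le2 .$$
Also $c_s(0)=0$, and $|c_s(N)|\le1+s^N/N!\le e^s$ for $N\ge1$. Conditioning on $N_j$ gives
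$$\mathbb EA_{j,s}=\Delta_j\Phi_s(\Lambda_j),\qquad \mathbb EA_{j,s}^2\le2\gamma e^{2s}.$$
Consequently, $\theta_s:=\mathbb ET_s=\sum_j\Delta_j^2\Phi_s(\Lambda_j)^2$ and $\operatorname{Var}T_s\le4\gamma^2e^{4s}K$.

**Validity of $\hat V_1$.** Chebyshev's inequality shows that $\theta_s\le T_s+2\gamma e^{3s}\sqrt{K/\alpha}$ for all $s$, except with probability $\alpha\sum_se^{-2s}\le\alpha$.

If $s\Lambda_j\le1$, then $\Lambda_j\Delta_j^2\le(7/s)\Phi_s(\Lambda_j)|\Delta_j|$. If $1/s<\Lambda_j\le1$, then $\Lambda_j\le49\Phi_s(\Lambda_j)^2$. Cauchy–Schwarz now gives
$$\gamma\sum_{j\text{ rare}}\lambda_j\Delta_j^2\le\frac7s\sqrt{K\theta_s}+49\theta_s .$$

**Validity of $\hat V_2$.** We use Bernstein's inequality in the following form (Boucheron et al., 2013, Sec. 2.8). A sum of independent centered variables, bounded in absolute value by $c$ and with total variance at most $v$, exceeds $\sqrt{2vy}+2cy/3$ with probability at most $e^{-y}$.

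The centered products $A_{j,1}A'_{j,1}-\Delta_j^2\Phi_1(\Lambda_j)^2$ are bounded by $2e^2\gamma^2$ and have variance at most $4e^4\gamma^2$. Except with probability $\sum_De^{-y_D}\le\alpha$, their sum over every $D\in\mathcal D$ is at most $21\gamma\sqrt{|D|y_D}+10\gamma^2y_D$. Together with the preceding event for $s=1$, this gives
$$\sum_{j\notin D}\Delta_j^2\Phi_1(\Lambda_j)^2\le\bar\theta(D).$$
Rare cells inside $D$ contribute at most $|D|$ to the weighted loss. Those outside contribute at most $7\gamma^{-1}\sqrt{K\bar\theta(D)}$, by the same use of Cauchy–Schwarz.

**Expected sizes.** With at most $k$ wrong cells, $\theta_s\le4k$. Take $s=\lceil\frac13\log(e+z)\rceil$, which is in the permitted range because $z\le\sqrt K$. Then
$$\mathbb E\bar\theta_s\lesssim k+\gamma e^{3s}\sqrt K\lesssim k+\gamma\sqrt K,$$
and Jensen's inequality proves (B.1).

If $\eta=a$ outside $D_*\in\mathcal D$, the sum defining $\bar\theta(D_*)$ has mean zero. Hence $\mathbb E\bar\theta(D_*)\lesssim\gamma\sqrt K+\gamma\sqrt{k\ell}+\gamma^2\ell$, which proves (B.2). □

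### B.3 Upper Bounds in Thms. 5.1 and 5.2

Rare cells in $\hat D$ contribute at most $|\hat D|$ to $\sum_j\lambda_j(\hat q_j-\eta_j)^2$. On the other rare cells, $\hat q_j=a_j$. Lems. B.2 and B.3 and Eq. (4.2) therefore prove validity at level $1-3\alpha=1-\delta$.

Under (4.1), sets of size at most $k$ satisfy $|D|+\omega(D)\lesssim k\log(eK/k)$. Lems. B.1 and B.2 and Eq. (B.1) give the upper bound in Thm. 5.1.

For Thm. 5.2(1), write $g_1=\sqrt{kK}/\gamma$ and $g_2=\sqrt{K/\gamma}\,(k\ell)^{1/4}$, so that $g_2^2=g_1\sqrt{K\ell}$. If $g_1\le g_2$, use (B.1). Otherwise $\sqrt{K\ell}<g_2$, and we use (B.2). Lems. B.1 and B.2 add $O(k+\ell+\sqrt K)$.

Finally, suppose $\ell\le K^{1/4}$. If $k\ell\le K$, then $g_2\le K^{3/4}/\sqrt\gamma$. Otherwise $k>K^{3/4}$, so $K^2\ell\le k^3$ and $g_2\le k$. This proves the upper bound in Thm. 5.2(2). □

## C LOWER BOUNDS

### C.1 Reduction to Independent Cells

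Fix $J\subset[K]$ with $|J|\le K-2$, and $x>0$ with $|J|x\le\gamma K$. A *configuration* assigns an intensity $\Lambda_j\ge x$ and a probability $\eta_j$ to each $j\in J$, with $\eta=a$ elsewhere. It is *regular* if $\sum_{j\in J}\Lambda_j\le100\gamma K$.

In the *Poisson experiment*, each cell $j\in J$ independently produces $\mathrm{Poi}(\Lambda_j)$ points. Each point receives a Bernoulli$(\eta_j)$ label with probability $1/\gamma$. Put $\tau=Wx/(200\gamma n)$.

**Lemma C.1.** *A valid procedure in either model induces a rule $(\tilde q,\tilde U)$ in the Poisson experiment such that every regular configuration satisfies*
$$\mathbb P\Big\{\tau\sum_{j\in J}(\tilde q_j-\eta_j)^2>\tilde U\Big\}\le0.08 .$$
*Moreover, $\mathbb E\tilde U$ is at most $\mathbb E\hat U$ for an admissible instance with the same $\eta$. In model (U), this remains true for procedures that are given $t$.*

*Proof.* Choose distinct $j_0,j_1\notin J$. Add simulated points in cell $j_0$, with a fixed intensity $\Lambda_\circ$. Let $P$ be the distribution on $J\cup\{j_0\}$ proportional to the intensities. After random ordering, the points form an i.i.d. sample from $P$ of Poisson size.

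In model (U), take $\Lambda_\circ=100\gamma n$ and $p=P$. Set $t_j=\tau$ on $J$, and put the remaining target mass on $j_0$. This is possible because $|J|\tau\le WK/(200n)<1$. Regularity gives $Wp_j\ge Wx/(2\Lambda_\circ)=\tau$ on $J$, and $Wp_{j_0}\ge W/2\ge1$. Thus $t\le Wp$. The law $t$ does not depend on the configuration, so it can be revealed and sampled freely.

In model (E), take $\Lambda_\circ=100\gamma n/W$, which is at least $100\gamma K$. Set
$$t=P,\qquad p=P/W+(1-1/W)\delta_{j_1},$$
where $\delta_{j_1}$ is a point mass. The weights are $W$ outside $j_1$ and zero at $j_1$, regardless of the configuration. Again $t_j\ge x/(2\Lambda_\circ)=\tau$ on $J$.

We now simulate the original data, removing labels from surplus labeled points as needed. The required number of labeled draws from $P$ has mean $\Lambda_\circ/(100\gamma)$, and the required total has mean $\Lambda_\circ/100$. Each requirement is a sum of independent Bernoulli variables with some mean $\mu\ge1$. The corresponding supply is an independent Poisson variable with mean at least $100\mu$. The exponential Markov inequality bounds each shortage probability by
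$$\exp\{(e-1)\mu-100(1-e^{-1})\mu\}\le e^{-60}.$$

Run the procedure if there is no shortage, and otherwise return $(a,0)$. Extending the i.i.d. sample couples this rule with the original procedure. Both claims follow from $t_j\ge\tau$ on $J$ and $\delta+2e^{-60}\le0.08$. □

**Likelihood of one cell.** In all priors below, a wrong cell has $\eta_j=a_j\pm1/4$, with an independent fair sign. Let $Q_N$ be the law of the labeling indicators and labels of $N$ points in a right cell. Relative to $Q_N$, a wrong cell has density
$$1+\rho_N=\frac12\sum_\pm\prod_{i=1}^N(1\pm\psi_i),\qquad \psi_i=\mathbf 1\{i\text{ labeled}\}\,\frac{Y_i-a_j}{4a_j(1-a_j)} .$$
Under $Q_N$, the $\psi_i$ are independent and centered. Their variance is $\beta/\gamma$, where $\beta=1/(16a_j(1-a_j))\le1/3$. Therefore $\rho_0=\rho_1=0$ and
$$v_N:=\mathbb E_{Q_N}\rho_N^2=\sum_{i\ge2,\ i\text{ even}}\binom Ni(\beta/\gamma)^i\le\gamma^{-2}(4/3)^N. \tag{C.1}$$
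Write $\pi_N(y)=e^{-y}y^N/N!$. For $y\le\gamma$,
$$\sum_N\pi_N(y)v_N=\cosh(\beta y/\gamma)-1\le(y/\gamma)^2. \tag{C.2}$$

We describe a one-cell prior by a pair $(\mu,\kappa)$. Here $\mu$ is the law of the intensity, and $\kappa\le\mu$ is the part of that law on which the cell is wrong. With $\mu\pi_N=\int\pi_N\,d\mu$, the observation has density
$$\mu\pi_N+(\kappa\pi_N)\rho_N \tag{C.3}$$
relative to $\sum_NQ_N$.

**Lemma C.2 (Two priors).** *There is a universal $K_0$ with the following property. Let $K\ge K_0$ and $x\le\gamma/2$. Suppose two priors $\Pi_0,\Pi_1$ on configurations satisfy:*

1. *under both priors, every intensity has mean at most $2\gamma$;*
2. *under $\Pi_0$, $\eta\in\mathcal F(\mathcal D)$ with probability at least $0.99$;*
3. *under $\Pi_1$, with probability at least $2/5$, at least $K/40$ cells are wrong and have intensity $x$;*
4. *the two laws of the data are within $0.05$ in total variation.*

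*Then $\mathfrak R(\mathcal D)\gtrsim WKx/(\gamma n)$.*

*Proof.* Under $\Pi_1$, condition on the intensities and on which cells are wrong. Each cell counted in (3) has no label with probability $e^{-x/\gamma}\ge1/2$, independently. Given the data, the signs of these unlabeled cells remain independent and fair. Any estimator errs by at least $1/4$ for one of the two signs.

For large $K$, it follows that at least $K/320$ cells have such an error with probability at least $1/3$. Put $r_0=\tau K/5120$. Under either prior, Markov's inequality shows that the configuration is irregular with probability at most $0.02$. Lem. C.1 gives
$$\mathbb P_{\Pi_1}\{\tilde U\ge r_0\}\ge1/3-0.02-0.08>0.23 .$$
Under $\Pi_0$, the event that $\tilde U\ge r_0$, the configuration is regular, and $\eta\in\mathcal F(\mathcal D)$ thus has probability at least $0.23-0.05-0.02-0.01=0.15$. Hence $\mathfrak R(\mathcal D)\ge0.15\,r_0$. □

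For priors with independent cells, condition (4) holds if each one-cell $\chi^2$ divergence is at most $10^{-3}/K$. This follows because $1+\chi^2$ multiplies over products and total variation is at most $\sqrt{\chi^2}/2$.

### C.2 The Repair Term

Let $k'=\min\{k,K-2\}\ge k/3$. Divide $J$ into $k'$ blocks of $r$ cells. For $\mathcal D_k$, take $r=\lfloor\sqrt{(K-2)/k'}\rfloor$. For a general family with a member of size $k$, take $r=1$ and choose $J$ inside that member.

Give every cell intensity $x=\gamma\log(2r)$. Then $|J|x\le\gamma k'r^2\le\gamma K$, so every configuration is regular. Independently in each block, make one uniformly chosen cell wrong. A block has $2r$ equally likely states, and always $\eta\in\mathcal F(\mathcal D)$.

Relative to the law $Q$ of an entirely right block, the likelihood ratio of each state has second moment $e^{\beta x/\gamma}\le(2r)^{1/3}$. Condition on the other blocks and on any randomization, and consider a decoder with decision regions $O_1,\dots,O_{2r}$. Cauchy–Schwarz bounds its success probability by
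$$\frac1{2r}\sum_i\sqrt{(2r)^{1/3}Q(O_i)}\le(2r)^{-1/3}<\frac45 .$$

Decode each block as the state nearest to $\tilde q$. A mistake costs at least $1/32$ in squared error. The expected fraction of mistakes is at least $1/5$, so this fraction is at least $1/20$ with probability at least $0.15$. Lem. C.1 then gives $\tilde U\ge\tau k'/640$ with probability at least $0.07$. Thus
$$\mathfrak R(\mathcal D)\gtrsim Wk'\log(2r)/n .$$

This proves the term $k\log(eK/k)$ in Thm. 5.1 and the term $k$ in Thm. 5.2(2). It also proves all the lower bounds for bounded $K$, using a single set of size $k$ for Thm. 5.2(3). From now on, $K$ is larger than a suitable universal constant.

### C.3 The Terms $\sqrt K$ and $K^{3/4}/\sqrt\gamma$

Here and in App. C.4, $|J|=K-2$ and the cells are independent under each prior. The two one-cell priors are $(\mu,\kappa_0)$ and $(\mu,\kappa_1)$. We always have $\kappa_1\ge\delta_x/4$, so condition (3) of Lem. C.2 holds. In this subsection $\kappa_0=0$, so the bounds apply to every nonempty family.

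First take $x=\gamma/(10\sqrt K)$, $\mu=\delta_x$, and $\kappa_1=\delta_x/4$. By (C.2), the one-cell divergence is at most $1/(1600K)$. Lem. C.2 gives $\mathfrak R\gtrsim W\sqrt K/n$.

For the next two constructions, let $x\le1/2$, and let $\mu^\circ$ be the law of $x$ plus a standard exponential variable. Then $\mu^\circ\pi_N\ge e^{-x}2^{-N-1}\ge2^{-N-2}$. Given a signed measure $\nu=\nu_+-\nu_-$ on $[x,\infty)$ with total variation norm $\|\nu\|\le1$, set
$$\mu=\tfrac14\delta_x+\tfrac14|\nu|+\tfrac14(3-\|\nu\|)\mu^\circ,\qquad \kappa_0=\tfrac14\nu_+,\qquad \kappa_1=\tfrac14(\delta_x+\nu_-). \tag{C.4}$$
Write $d_N=\pi_N(x)-\nu\pi_N$. In (C.3), the null density is at least $(\mu-\kappa_0)\pi_N\ge2^{-N-3}$, and the two densities differ by $d_N\rho_N/4$. By (C.1),
$$\chi^2\le\frac1{2\gamma^2}\sum_{N\ge2}(8/3)^Nd_N^2. \tag{C.5}$$

If $\gamma>\sqrt K$, the term $K^{3/4}/\sqrt\gamma$ is already covered by $\sqrt K$. Otherwise take $\nu=0$ and $x=\sqrt\gamma K^{-1/4}/10$. Since $d_N\le x^2/N!$ for $N\ge2$, Eq. (C.5) gives $\chi^2\le2x^4/\gamma^2<10^{-3}/K$. The mean intensity is at most two. Lem. C.2 gives $\mathfrak R\gtrsim WK^{3/4}/(n\sqrt\gamma)$, completing Thm. 5.2(2).

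### C.4 The Interaction Term (Completion of Thm. 5.1)

We use Markov's polynomial inequality: a polynomial $Q$ of degree at most $d$ satisfies $\|Q'\|_{[0,R]}\le2d^2\|Q\|_{[0,R]}/R$ in the supremum norm (DeVore & Lorentz, 1993, Ch. 4).

**Lemma C.3 (Imitating a small intensity).** *Let $L\ge2$ be an integer and $x,R>0$.*

1. *If $R\le L/8$ and $\epsilon:=(10L^2x/R)^2<1$, there is a signed measure $\nu$ on $[x,R]$ with $\|\nu\|\le\epsilon$ and $\nu\pi_N=\pi_N(x)$ for $2\le N\le L$.*
2. *If $2L^2x/R<1$, there is a signed measure $\sigma$ on $[x,R]$ with $\|\sigma\|\le2L^2x/R$ and $\int y^i\,d\sigma(y)=x^i$ for $1\le i\le L$.*

*Proof.* For (1), let $f(y)=e^{-y}P(y)$, where $\deg P\le L$ and $P(0)=P'(0)=0$. Let $\mathsf e_L$ be the degree-$L$ Taylor polynomial of $e^{-y}$. On $[0,R]$,
$$|e^y\mathsf e_L(y)-1|\le\frac{e^yy^{L+1}}{(L+1)!}\le(e^{9/8}/8)^{L+1}\le\frac12 .$$
Thus $Q=\mathsf e_LP$ satisfies $|f|/2\le|Q|\le3|f|/2$. It has degree at most $2L$ and a double zero at the origin. Two applications of Markov's inequality give
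$$|f(y)|\le y^2\|Q''\|_{[0,R]}\le(10L^2y/R)^2\|f\|_{[0,R]} .$$
Since $\epsilon<1$, a nonzero $f$ cannot attain its maximum modulus in $[0,x]$. Therefore $|f(x)|\le\epsilon\|f\|_{[x,R]}$. By Hahn–Banach, evaluation at $x$ extends from these functions to $C[x,R]$ with norm at most $\epsilon$. The Riesz representation theorem supplies $\nu$.

For (2), apply the same argument to polynomials of degree at most $L$ with $P(0)=0$. These satisfy $|P(y)|\le2L^2(y/R)\|P\|_{[0,R]}$. □

Let $z=k/(\gamma\sqrt K)$ and $L=\lceil2\log(e+z)\rceil$. If $kL>K$, then $\sqrt{kK}/(\gamma L)\le k$, and App. C.2 suffices. Otherwise set
$$R=L/8,\qquad \epsilon=\frac k{40K},\qquad x=\frac{\sqrt\epsilon}{80L}.$$
Take $\nu$ from Lem. C.3(1), and use the priors (C.4).

The mean intensity is at most $x+1+\epsilon R/4\le2$. Under $\Pi_0$, the expected number of wrong cells is at most $K\epsilon/4=k/160$. Markov's inequality therefore gives condition (2) of Lem. C.2 for $\mathcal D_k$.

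We have $d_N=0$ for $2\le N\le L$. For $N>L$ and $y\le R$,
$$\pi_N(y)\le(y/R)^2R^N/N!\le(y/R)^2(e/8)^N .$$
Because $(x/R)^2\le\epsilon$, it follows that $|d_N|\le2\epsilon(e/8)^N$. Now $(8/3)(e/8)^2<1/3$, so (C.5) yields
$$K\chi^2\le\frac{K\epsilon^2\,3^{-L}}{\gamma^2}\le\frac{z^2}{1600(e+z)^2}<10^{-3}.$$
Lem. C.2 gives $\mathfrak R(\mathcal D_k)\gtrsim W\sqrt{kK}/(n\gamma L)$. All four terms in Thm. 5.1 are now lower bounds, and their sum is at most four times their maximum. □

### C.5 Restricted Families (Proof of Thm. 5.2(3))

If $\ell<\log(eK)$, then $\Gamma\le\log^{1/4}(eK)\,K^{3/4}/\sqrt\gamma$, and App. C.3 suffices. Otherwise we apply moment matching twice, first within cells and then across groups of cells.

**The family.** Put
$$b=\lfloor\ell/\log(eK)\rfloor,\qquad g=\min\{\lfloor k/b\rfloor,K-2\},\qquad G=\lfloor(K-2)/g\rfloor .$$
Since $1\le b\le k$, we have $k/(2b)\le g\le k/b$. Let $J$ consist of $G$ disjoint groups of $g$ cells, so $|J|\ge(K-2)/2$. Let $\mathcal D$ contain all unions of at most $b$ groups. It is admissible because $bg\le k$ and $(G+1)^b\le e^\ell$. Set
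$$L=\lceil\log K\rceil\ge8,\qquad \bar\vartheta=\min\{1,\gamma/\sqrt g\},\qquad \epsilon=\frac{\bar\vartheta k}{200KL^2},\qquad x=\frac{\sqrt\epsilon}{10L^2}.$$

**Matching within a cell.** Take $\nu$ from Lem. C.3(1) with $R=1$. For $0\le\vartheta\le1$, define
$$\mu=\frac{|\nu|}{2\epsilon}+\Big(1-\frac{\|\nu\|}{2\epsilon}\Big)\delta_x,\qquad \kappa^{\vartheta}=\frac{\vartheta\nu_+}{2\epsilon},\qquad \kappa^*=\frac{\delta_x+\nu_-}2 .$$
Both $\kappa^\vartheta$ and $\kappa^*$ are at most $\mu$. Let $\mathsf P_\vartheta$ and $\mathsf P_*$ be the corresponding observation laws.

We have $\kappa^*-\kappa^\epsilon=(\delta_x-\nu)/2$. Also $\mathbb E_{Q_N}|\rho_N|\le2$ and $|d_N|\le2/N!$. Eq. (C.3) gives
$$\|\mathsf P_*-\mathsf P_\epsilon\|_1\le\sum_{N>L}|d_N|\le2/L!\,. \tag{C.6}$$
Moreover, $\mathsf P_\vartheta=(1+\vartheta\phi)\mathsf P_0$, where $\phi=(\kappa^1\pi_N/\mu\pi_N)\rho_N$. Under $\mathsf P_0$, this function is centered and has second moment at most $\gamma^{-2}$, by (C.2).

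**Matching across a group.** Lem. C.3(2), applied on $[\epsilon,\bar\vartheta]$, gives $\sigma$ with $\|\sigma\|\le k/(100K)$ and $\int\vartheta^i\,d\sigma=\epsilon^i$ for $1\le i\le L$. Hence the probability measures
$$\varpi_0=\tfrac12\sigma_++(1-\tfrac12\|\sigma_+\|)\delta_0,\qquad \varpi_1=\tfrac12\delta_\epsilon+\tfrac12\sigma_-+\tfrac12(1-\|\sigma_-\|)\delta_0$$
have the same moments through order $L$. Their $i$th moments differ by at most $\bar\vartheta^i$ for every $i$.

Draw $\vartheta$ from either measure, and then draw the $g$ cells of a group independently from $(\mu,\kappa^\vartheta)$. Expand $\prod_j(1+\vartheta\phi_j)$. Products indexed by different subsets of cells are orthogonal under the all-right law. The squared $L_1$ distance between the two group laws is therefore at most
$$\sum_{i>L}\binom gi(\bar\vartheta/\gamma)^{2i}\le\sum_{i>L}\frac1{i!}\le\frac1{L!}. \tag{C.7}$$

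**The two priors.** Under $\Pi_0$, draw the groups independently using $\varpi_0$. Under $\Pi_1$, use $\varpi_1$, but draw the cells from $(\mu,\kappa^*)$ whenever its component $\frac12\delta_\epsilon$ is selected. By (C.6) and (C.7), the data laws are within $2K/L!+K/\sqrt{L!}$ in $L_1$. This tends to zero, since $L!$ grows faster than every power of $K$.

All intensities are at most one. Under $\Pi_0$, the expected number of groups with $\vartheta\ne0$ is at most $G\|\sigma\|/2\le b/100$. Thus $\eta\in\mathcal F(\mathcal D)$ with probability at least $0.99$.

Under $\Pi_1$, at least half the groups use $\kappa^*$ with probability at least $1/2$. Those groups then contain at least $(K-2)/4$ cells. Independently, each such cell is wrong with intensity $x$ with probability at least $1/2$. Condition (3) of Lem. C.2 follows for large $K$.

Finally, $\bar\vartheta\ge\min\{1,\gamma\sqrt{b/k}\}$ and $b\gtrsim\ell/L$. Lem. C.2 gives
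$$\mathfrak R(\mathcal D)\gtrsim\frac Wn\,\frac{\sqrt{kK\bar\vartheta}}{\gamma L^3}\gtrsim\frac Wn\,\frac{\Gamma}{L^{13/4}}\gtrsim\frac Wn\,\frac\Gamma{\log^4K}.\qquad\square$$
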